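# How Few Weighted-Average Individuals Guarantee Consensus? The Exact Minimum over Regular Networks with Large Degree and Small Self-Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted-average (WA) individuals can remove the dissensus sustained by weighted-median (WM) individuals. This paper determines how few are needed when influence is mutual and equal. The network is a simple $d$-regular graph on $n$ nodes, and each individual gives relative weight $1$ to every neighbor and $s$ to itself. Let $d$ be sufficiently large, let $s\le cd$ for a small absolute constant $c>0$, and let $n$ be sufficiently large with $dn$ even. Minimized over networks and locations, the number of WA individuals that guarantees consensus from every initial condition is exactly $\max\{0,d-2\lceil(d-s)/2\rceil\}$, independently of $n$. In particular, for large odd $d$ and $s=1$, every all-WM network admits persistent dissensus, yet a single WA individual eliminates it on suitable networks of every large even order. The proof constructs regular graphs in which every nearly internal partition must split one of three fixed cliques. Some restriction on self-weight is necessary: if $s\ge(1/3+\zeta)d$ with $\zeta>0$ fixed and $d$ large, every $d$-regular network needs a positive proportion of WA individuals.

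## 1. Introduction

### 1.1. Background and motivation

Averaging [2] drives a connected group toward agreement, whereas median responses [3, 4] allow opinion camps to persist. Cheng and Mei [1] studied populations containing both types. They proved that consensus is reached from every initial condition exactly when the network has no two disjoint type-dependent cohesive sets. They also asked how the outcome depends on the locations and proportion of WA individuals, and examined this by simulation.

We address the extremal form of their question: how many WA individuals does a large population need? On directed networks the question is trivial, because everyone may follow one leader. We therefore consider undirected regular networks, in which everyone exerts and receives the same total influence.

For fixed degree, a linear answer seems natural. Delete a set of individuals, and then repeatedly delete anyone who has lost a strict majority of neighbors. Each step shrinks the edge boundary, so the cascade has size at most proportional to the initial set. This suggests that a few WA individuals act only locally. We show that, on suitable networks, one individual can eliminate every dissensus equilibrium of an arbitrarily large population.

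### 1.2. Literature review

*Median dynamics and cohesive sets.* Cohesive sets are the obstacles to contagion in Morris [5], and they govern the equilibria of WM dynamics [4]. The criterion in [1] extends this description to mixed populations and is our only dynamical input. Berger [6] constructed dynamic monopolies of constant size for majority updates. That result concerns prescribed initial opinions and does not require bounded degrees.

*Partitions under degree constraints.* A partition into two nonempty parts is *internal* if every node has at least half of its neighbors in its own part. DeVos [8] asked whether every sufficiently large $d$-regular graph has one, and Ban and Linial [9] conjectured that it does. This holds for $d=3,4,6$ [9, 10] and for almost all regular graphs of fixed even degree [12]. Degrees $5$ and $8$ are treated in [11]. The explicit exceptions in [9, 13] have order bounded in terms of $d$.

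The closest result to our problem is Stiebitz's theorem [7], by which a partition always exists once the requirement is relaxed by one neighbor. It implies that every all-WM regular network with $s\ge2$ admits dissensus, whether or not it has an internal partition. The issue is whether a bounded set of nodes can obstruct all of these relaxed partitions at once.

### 1.3. Statement of contributions

First, we prove a localization theorem (Theorem 12). For large $d$ and all large $n$ with $dn$ even, some $d$-regular graph on $n$ nodes contains three cliques, of total size at most $d/2$, with the following property. Every nontrivial partition in which each node has at least $(1/2-\varepsilon)d$ neighbors on its own side splits one of the cliques. Here $\varepsilon>0$ is an absolute constant.

Second, we determine the exact minimum number of WA individuals for these $d$ and $n$ and all $s\le cd$ (Theorem 13). It is at most $s$, and it equals one when $d$ is odd and $s=1$. The boundary case $s=0$ gives a negative answer to DeVos's question for large degrees.

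Third, we show that the minimum is linear in $n$ when $s\ge(1/3+\zeta)d$ and $d$ is large (Theorem 3).

*Organization.* Section 2 describes the model. Section 3 proves the lower bounds and gives the construction. Section 4 concludes.

## 2. Notation and model setup

### 2.1. Network and opinion updates

Let $G$ be a simple $d$-regular graph on a set $\mathcal V$ of $n$ individuals, and let $s\ge0$ be real. The influence weights are $a_{vv}=s/(d+s)$, $a_{vu}=1/(d+s)$ for neighbors $u$ of $v$, and zero otherwise. Write $d_S(v)$ for the number of neighbors of $v$ in $S$.

A configuration is a set $W\subseteq\mathcal V$ of WA individuals, all others being WM individuals. Given opinions $x\in\mathbb R^n$, the response of $v\in W$ is $F_v(x)=\sum_u a_{vu}x_u$. The response of $v\notin W$ is the minimizer of $z\mapsto\sum_u a_{vu}|z-x_u|$ nearest to $x_v$. With fixed inertia coefficients $\gamma_v\in(0,1)$, all individuals update synchronously by
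$$x_v\ \longleftarrow\ \gamma_vx_v+(1-\gamma_v)F_v(x).$$
We say that $W$ *guarantees consensus* if every solution converges to a constant vector.

### 2.2. Consensus criterion and problem statement

Put
$$\kappa=\lceil(d-s)/2\rceil,\qquad \Delta=\max\{0,\,d-2\kappa\}\le s .$$
In this setting, a nonempty set $S$ is *type-dependent cohesive* in the sense of [1] if
$$d_S(v)\ge\kappa\quad(v\in S\setminus W),\qquad d_S(v)=d\quad(v\in S\cap W).$$

**Theorem 1** (Consensus criterion [1, Theorem 12]). *The set $W$ guarantees consensus if and only if there are no two disjoint type-dependent cohesive sets. Otherwise, a nonempty open set of initial conditions leads to dissensus equilibria.*

*Problem statement.* Let $\mathrm{wa}(G,s)$ be the smallest size of a set that guarantees consensus. We seek $\mathrm{wa}(n,d,s)$, the minimum of $\mathrm{wa}(G,s)$ over simple $d$-regular graphs on $n$ nodes. By Theorem 1, neither number depends on the inertia coefficients.

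## 3. Theoretical analysis

We first prove the lower bounds. We then construct and analyze a weighted graph, called the blueprint, replace its nodes by large sets of individuals, and place the WA individuals.

### 3.1. Lower bounds

Stiebitz's theorem [7] states that, for nonnegative integers $a,b$, every graph of minimum degree at least $a+b+1$ has a partition into two nonempty sets inducing minimum degrees at least $a$ and $b$.

**Lemma 2** (General lower bound). *If $0\le s\le d$, every $d$-regular graph satisfies $\mathrm{wa}(G,s)\ge\Delta$.*

*Proof.* If $|W|<\Delta$, then $G-W$ has minimum degree at least $2\kappa+1$. Stiebitz's theorem with $a=b=\kappa$ gives two disjoint type-dependent cohesive sets. ∎

**Theorem 3** (Large self-weights). *Fix $\zeta\in(0,1/3)$. For every sufficiently large $d$ there is $c(\zeta,d)>0$ such that $\mathrm{wa}(G,s)\ge c(\zeta,d)\,n$ for all $d$-regular graphs $G$ and all $s\ge(1/3+\zeta)d$.*

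*Proof.* Put $\delta=\zeta/4$. Form the closure of a set by repeatedly adding a node with more than $(1/2+\delta)d$ neighbors in the current set. Each addition reduces the edge boundary by more than $2\delta d$. Hence closure enlarges a set by a factor of at most $1+1/(2\delta)$.

Let $Y_0$ be the closure of $W$, and let $Y_1$ be the closure of the set of nodes within distance two of $Y_0$. Then
$$|Y_1|\le(1+1/(2\delta))^2(1+d+d^2)|W|.$$
It suffices to show that $W$ fails to guarantee consensus when $Y_1\ne\mathcal V$.

Put each node outside $Y_1$ into $S_-$ independently with probability $2/3$. For each $v$, the event that $d_{S_-}(v)$ differs from its mean by more than $\delta d$ has probability at most $2e^{-2\delta^2d}$. It is independent of all but at most $d^2$ of the other such events. For large $d$, the Lovász local lemma [17] gives an outcome avoiding all of them. Set $S_+=\mathcal V\setminus(Y_0\cup S_-)$. Then:

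- Every $v\notin Y_1$ has $d_{S_-}(v)\ge\frac23(\frac12-\delta)d-\delta d\ge(\frac13-2\delta)d$.
- Every $v$ without a neighbor in $Y_0$ has $d_{S_+}(v)\ge(\frac13-\delta)d$.
- Every $v\notin Y_0$ with a neighbor in $Y_0$ has all its neighbors in $Y_1$, so $d_{S_+}(v)\ge(\frac12-\delta)d$.

The first two statements, applied to a node outside $Y_1$, show that both sets are nonempty. Both avoid $W$, and $(\frac13-2\delta)d\ge(d-s)/2$. They are therefore disjoint type-dependent cohesive sets. ∎

### 3.2. The weighted blueprint

The nodes of the blueprint are called *classes*. We specify its symmetric nonnegative weights $w_{XY}$ through the quadratic form
$$\mathcal E(m)=\tfrac12\sum_{X,Y}w_{XY}m_Xm_Y .$$
The *value* $m_X\in[-1,1]$ will represent the average sign of the individuals in class $X$. The *weight* and the *field* of $X$ are
$$w_X=\sum_Yw_{XY},\qquad h_X=\frac{\partial\mathcal E}{\partial m_X}=\sum_Yw_{XY}m_Y .$$

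Fix a sufficiently large integer $Z$. In Sections 3.2–3.4, $O(\cdot)$ hides absolute constants. Let $H\ge2$ be an arbitrary height, and put
$$q=Z^2,\qquad \Lambda=2000Z^9,\qquad \eta_0=\frac1{10q+1},\qquad t_j=\frac{50(1-\eta_0)^2}{q}\Lambda^j .$$
The blueprint has two kinds of components, units and terminals.

*Units.* A unit has integer parameters $k\le\beta$ and a scale $t$. Its classes are $A_1,\dots,A_\ell,B,P,N$, where $\ell=\beta-k+1$. Put $\alpha_1=k$ and $\alpha_i=1$ for $i\ge2$, so that $\sum_i\alpha_i=\beta$. Put $c_i=4-2i/\ell$ for $1\le i<\ell$, and $c_0=c_\ell=0$. Define
$$M=\sum_i\alpha_im_{A_i}+\beta m_B,\qquad \nu=(q-1)m_P+qm_N .$$
The following units are used.

| Unit | $k$ | $\beta$ | Scale $t$ | Output $f$ |
|---|---|---|---|---|
| Long unit $\mathsf L_j$, $0\le j\le H$ | $Z$ | $Z^{11}$ | $t_j$ | $M/(2\beta)$ |
| Short unit $\mathsf S_j$, $2\le j\le H$ | $Z^3$ | $Z^3$ | $t_j/(2000Z^5)$ | $\nu/(2q-1)$ |
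| Short unit $\mathsf S_1$ | $Z^3$ | $Z^3$ | $t_0$ | $\nu/(2q-1)$ |

*Terminals.* A terminal has two classes $U,C$, a parameter $\eta$, and output $f=m_U$. There are three terminals: $\mathsf T_0$ and $\mathsf T_1$ with $\eta=\eta_0$, and $\mathsf T_*$ with $\eta=1/4$.

Every output is a convex combination of class values. Write $f_j$ for the output of $\mathsf L_j$, and $f_{-1}$ for that of $\mathsf T_*$.

*Connections.* Each unit has one *child*, indicated by the arrows
$$\mathsf L_j\to\mathsf S_j\to\mathsf L_{j-2}\quad(j\ge2),\qquad \mathsf L_1\to\mathsf S_1\to\mathsf T_1,\qquad \mathsf L_0\to\mathsf T_0 .$$
Thus there are two lines of descent, one for each parity of $j$. The *reference* of $\mathsf L_j$ and $\mathsf S_j$ is $r=f_{j-1}$. The *signal* of a unit is $g=\nu+r$, and $f^\downarrow$ denotes the output of its child.

Each unit contributes to $\mathcal E$ the expression
$$t\Big[\nu M+\sum_{i<\ell}c_im_{A_i}m_{A_{i+1}}+\tfrac14\big(m_Pm_{A_\ell}+m_Nm_B\big)+6k\,r\,m_{A_1}+\tfrac1{100}\,g f^\downarrow\Big].\tag{1}$$
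Each terminal contributes $\eta(1-\eta)m_Um_C+\frac12\eta^2m_C^2$. The only remaining terms are
$$20qZ^{11}t_{H-1}\,f_Hf_{H-1}+\big(\tfrac9{16}-\lambda\big)f_0f_{-1},\qquad \lambda=t_0\big(6Z+\tfrac1{100}\big)=O(1/Z).\tag{2}$$

Give the classes of $\mathsf L_j$ and $\mathsf S_j$ index $j$, and the terminal classes index $0$. Put $\rho_{XY}=w_{XY}/(w_Xw_Y)$.

**Lemma 4** (Uniformity of the blueprint).

1. *Adjacent classes have indices differing by at most two. With $j$ the index of $X$, the numbers $w_X/\Lambda^j$ and the nonzero $w_{XY}/\Lambda^j$ lie in a finite set of positive rationals independent of $H$.*
2. *In each terminal, $w_C=\eta$, $w_U=1-\eta$, and $\rho_{CC}=\rho_{CU}=1$.*
3. *All other pairs of classes satisfy $\rho_{XY}\le1/2$.*

*Proof.* The construction repeats with scale factor $\Lambda$, apart from finitely many boundary patterns. This gives statement 1.

In $\mathsf T_0$ and $\mathsf T_1$, the edges from $U$ to other components have total weight $2qt_0/100=(1-\eta_0)^2$. In $\mathsf T_*$ they have total weight $\lambda+(9/16-\lambda)=(3/4)^2$. This gives statement 2.

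Every class $X$ of a unit has $w_X\ge(2q-1)t_0\ge2$, so $\rho_{XY}\le1/w_X\le1/2$. The only remaining edge joins the classes $U$ of $\mathsf T_0$ and $\mathsf T_*$, and its weight is $t_0/100=O(Z^{-2})$. ∎

By Lemma 4 we can fix $\tau\in(0,1/(100q)]$, independent of $H$, such that $\tau w_X\le Z^{-11}t$ for every class $X$ of every unit of scale $t$.

**Definition 5** (States). A *state* is a vector of values such that $m_C\in\{-1,1\}$ in each terminal and, for every class $X$,
$$h_X\ge\tau w_X\ \Rightarrow\ m_X=1,\qquad h_X\le-\tau w_X\ \Rightarrow\ m_X=-1 .$$
A component is *on* if all its values are $1$, *off* if all are $-1$, and *settled* if it is on or off.

The negative of a state is a state. Hence every assertion below also holds with all signs reversed.

The mechanism is as follows. A reference $\pm1$ travels along the path $A_1,\dots,A_\ell$ of an unsettled unit, because the path weights decrease. This forces the unit into a delicate balance, which survives only if its child is unsettled too. The obligation to remain unsettled passes down to a terminal, which cannot meet it. Units with almost zero reference send almost no signal, so the same two lines of descent can serve all scales.

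### 3.3. Local responses

Fix a state. Let $g^\uparrow$ denote the *input* of a component, namely the signal of its parent. For $\mathsf L_{H-1}$ put $g^\uparrow=f_H$, and for $\mathsf L_H$ put $g^\uparrow=0$. Differentiating $\mathcal E$ gives, in each unit,
$$\begin{aligned}
h_{A_i}/t&=\alpha_i\mu+c_{i-1}m_{A_{i-1}}+c_im_{A_{i+1}}+6kr\,\mathbf 1\{i=1\}+\tfrac14m_P\mathbf 1\{i=\ell\},\\
h_B/t&=\beta\mu+\tfrac14m_N,\\
h_P/t&=(q-1)(M+y)+\tfrac14m_{A_\ell},\\
h_N/t&=q(M+y)+\tfrac14m_B,
\end{aligned}\tag{3}$$
where
$$\begin{aligned}
&\text{long units:}&&\mu=\nu+10q\,g^\uparrow+O(1/Z),&&y=f^\downarrow/100,\\
&\text{short units:}&&\mu=\nu,&&y=Kg^\uparrow+f^\downarrow/100 .
\end{aligned}\tag{4}$$
Here $K\ge10k$ for all short units, and $K\le11k$ for $\mathsf S_j$ with $j\ge2$.

To verify (4), note that $\mathsf S_{j+2}$ has scale $2000Z^{13}t_j$. Its signal therefore enters $\mu$ in $\mathsf L_j$ with coefficient $20Z^{13}/(2Z^{11})=10q$. The first term of (2) gives the same coefficient in $\mathsf L_{H-1}$. The terms in which $f_j$ serves as a reference contribute $O(Z\Lambda/Z^{11})=O(1/Z)$, and the remaining contributions of (2) are smaller. For $\mathsf S_j$ with $j\ge2$ we have $K=20Z^5/(2q-1)$. For $\mathsf S_1$ the coefficient is $Z^4$ times larger.

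Every terminal has $h_C/w_C=(1-\eta)m_U+\eta m_C$. In addition,
$$\frac{h_U}{w_U}=(1-\eta_0)\Big(\frac{m_C}{10q}+\frac{g^\uparrow}{2q}\Big)\quad\text{in }\mathsf T_0,\mathsf T_1,\qquad h_U=\frac{3m_C+9f_0}{16}+O(1/Z)\quad\text{in }\mathsf T_* .\tag{5}$$

By the choice of $\tau$, a right-hand side in (3) that is at least $Z^{-11}$ forces the value $1$.

**Lemma 6** (Saturation). *Every unit has the following properties.*

1. *If $\mu\ge9$, then all $A_i$ and $B$ have value $1$.*
2. *If $M+y\ge1/20$, then $m_P=m_N=1$.*
3. *If the unit is unsettled and $|\mu-\nu|\le1/4$, then $|M+y|<1/20$.*
4. *If $|r|\le1/(6k)$ and $|M|<2k$, then $|\mu|\le6/k$.*

*Proof.* Statements 1 and 2 follow from (3), since $c_i\le4$ and $|r|\le1$. If $M+y\ge1/20$ and $|\mu-\nu|\le1/4$, then $\nu=2q-1$ and $\mu\ge9$, so the unit is on. This proves statement 3.

For statement 4, suppose $\mu<-6/k$. Then $h_{A_1}/t\le-6+4+1+\frac14$ and $h_B/t\le-6+\frac14$. Both classes have value $-1$, so $M\le-k+(\ell-1)-\beta=-2k$, a contradiction. ∎

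**Lemma 7** (Response to an input). *A component other than $\mathsf T_*$, with output $f$, is on if either (a) $g^\uparrow\ge1/4$, or (b) $g^\uparrow\ge0$ and $f>10/q$.*

*Proof.* We use statements 1 and 2 of Lemma 6.

*Long units.* In case (a), $\mu\ge-(2q-1)+5q/2-1\ge9$. Thus $M=2\beta$, and then $m_P=m_N=1$. In case (b), $M>20\beta/q\ge1$. Thus $\nu=2q-1$, and then $\mu\ge9$.

*Short units.* In case (a), $M+y\ge-2k+5k/2-1/100$. Thus $\mu=\nu=2q-1\ge9$. In case (b), $\mu=\nu>9$. Thus $M=2k$, and $y\ge-1/100$ gives $m_P=m_N=1$.

*Terminals.* In case (a), (5) gives $h_U/w_U\ge(1-\eta_0)/(40q)\ge\tau$. Thus $m_U=1$, and then $m_C=1$. In case (b), $h_C/w_C\ge1/q$. Thus $m_C=1$, and (5) gives $m_U=1$. ∎

A unit that is on has signal at least $2q-2$. Consequently, **all descendants of a unit that is on are also on**.

**Lemma 8** (Descent of an unsettled unit). *Suppose that a unit is unsettled and satisfies $r=\pm1$, $|\mu-\nu|\le1/4$, and $y=f^\downarrow/100$. Then its signal is zero and its child is unsettled.*

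*Proof.* By symmetry take $r=1$. Lemma 6 gives $|M|<1/10$.

*Step 1: $m_{A_i}\ge0.9$ for all $i$, and $m_B\le-0.9$.* Suppose first that $\mu\ge-1/\beta$. The reference term in (3) forces $m_{A_1}=1$. If $1<i<\ell$ and $m_{A_{i-1}}=1$, then
$$h_{A_i}/t\ge-1/\beta+c_{i-1}-c_i=2/\ell-1/\beta\ge Z^{-11}.$$
If $\ell>1$ and $m_{A_{\ell-1}}=1$, then $h_{A_\ell}/t\ge-1/\beta+2-\frac14$. By induction all $A_i$ have value $1$, and $M=\beta(1+m_B)<1/10$ gives the claim.

Suppose instead that $\mu<-1/\beta$. Then $h_B/t<-3/4$, so $m_B=-1$. Now $M=-\sum_i\alpha_i(1-m_{A_i})>-1/10$ gives the claim.

*Step 2: the sign of $M$.* If $\mu\ge-3/2$, then $h_{A_1}/t\ge4k$. For $i\ge2$, Step 1 and $c_{i-1}>2$ give $h_{A_i}/t\ge-1.5+1.8-0.25=0.05$. Hence all $A_i$ have value $1$. If $\mu\le-1/2$, then $m_B=-1$. Since $|\mu-(g-1)|\le1/4$, we obtain
$$g\ge-\tfrac14\ \Rightarrow\ M\ge0,\qquad\quad g\le\tfrac14\ \Rightarrow\ M\le0.\tag{6}$$

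*Step 3: $m_P=1$ implies $f^\downarrow\le10/q$ and $m_N=-1$.* Here $g=q(1+m_N)\ge0$, so $M\ge0$. If the child were on, then $h_N/t\ge q/100-1/4$. This would give $m_N=1$ and $\mu\ge9$, so the unit would be on. Hence the child is not on, and Lemma 7 yields $g<1/4$ and $f^\downarrow\le10/q$. By (6), $M=0$. Therefore $h_N/t\le0.1-0.9/4$, and $m_N=-1$.

*Step 4: $m_N=-1$ implies $f^\downarrow\ge-10/q$ and $m_P=1$.* Here $g=(q-1)(m_P-1)\le0$, so $M\le0$. If the child were off, then $h_P/t\le-(q-1)/100+1/4$, and the unit would be off. Lemma 7 therefore yields $g>-1/4$ and $f^\downarrow\ge-10/q$. By (6), $M=0$. Therefore $h_P/t\ge0.9/4-0.1$, and $m_P=1$.

Finally, Step 1 and (3) give $m_P=1$ if $M+y\ge0$, and $m_N=-1$ otherwise. By Steps 3 and 4 both equalities hold. Hence $g=0$ and $|f^\downarrow|\le10/q<1$. ∎

### 3.4. States of the blueprint

**Theorem 9** (Only constant states). *For every $H\ge2$, every state is identically $1$ or identically $-1$.*

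*Proof.* Suppose first that $\mathsf L_H$ is settled, say on. Then $\mathsf L_{H-1}$ has input $1$ and is on by Lemma 7. All their descendants are on. In particular $f_0=1$, so (5) gives $m_U=1$ in $\mathsf T_*$, and then $m_C=1$. The state is constant.

Suppose now that $\mathsf L_H$ is unsettled. Let $i<H$ be the largest index of a settled long unit, with $i=-1$ if there is none.

*The long units above $i$ receive small inputs.* We show by downward induction that, for $i<j\le H$,
$$|g^\uparrow|\le7Z^{-3}\quad\text{in }\mathsf L_j.\tag{7}$$
Since $\mathsf L_j$ is unsettled, (7), (4) and Lemma 6 imply that it also satisfies
$$\mu-\nu=O(1/Z),\qquad|M|<\tfrac1{10},\qquad|f_j|\le Z^{-11}.\tag{8}$$

For $j=H$ the input is zero. For $j=H-1$ it is $f_H$, to which (8) applies.

Let $i<j\le H-2$. The common reference $f_{j+1}$ of $\mathsf L_{j+2}$ and $\mathsf S_{j+2}$ has absolute value at most $Z^{-11}$. By statement 4 of Lemma 6 and (8), the signal of $\mathsf L_{j+2}$ is $O(1/Z)$. Hence $|y|\le k$ in $\mathsf S_{j+2}$, by (4).

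The unit $\mathsf S_{j+2}$ is unsettled because its child $\mathsf L_j$ is. Statement 3 of Lemma 6 gives $|M|<2k$ in $\mathsf S_{j+2}$, and statement 4 gives $|\nu|=|\mu|\le6Z^{-3}$. Its signal therefore has absolute value at most $7Z^{-3}$. This proves (7).

*Descent from $\mathsf L_{i+1}$.* We apply Lemma 8 successively to $\mathsf L_{i+1}$ and the units descending from it. The first is unsettled and satisfies (8). Each later one is unsettled and has input zero, by the preceding application. By (4), each satisfies $|\mu-\nu|\le1/4$ and $y=f^\downarrow/100$.

It remains to check that each reference is $\pm1$. For a unit of index $j\ge1$ on this line, the reference is the output of $\mathsf L_{j-1}$. That unit is $\mathsf L_i$ or a descendant of it, so it is settled. If the line reaches $\mathsf L_0$, then (8) holds there. By (5), $f_{-1}$ then equals the value $m_C=\pm1$ of $\mathsf T_*$.

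Thus the terminal $\mathsf T_0$ or $\mathsf T_1$ at the end of the line is unsettled and has input zero. But (5) then gives $m_U=m_C=\pm1$, a contradiction. ∎

### 3.5. Realization by regular graphs

From now on $Z$ and $\tau$ are fixed. Implied constants may depend on them, but not on $d$, $H$ or $n$.

We use the following consequence of the spectral bounds for random regular graphs in [15, 16]. There is an absolute constant $C_0$ such that, for every sufficiently large even $b$ and every $3\le D\le b/2$, some simple $D$-regular graph on $b$ nodes has all nontrivial eigenvalues at most $C_0\sqrt D$ in absolute value. Its adjacency matrix, used as a biadjacency matrix, defines a $D$-regular bipartite graph. We call this a *$(b,D)$-expander*.

A *twin clique* is a set of nodes having the same closed neighborhood. A coloring $\sigma:\mathcal V\to\{-1,1\}$ is *$\varepsilon$-internal* if every node has at least $(1/2-\varepsilon)d$ neighbors of its own color.

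**Lemma 10** (Regular realization). *For all large $d$ and all $H\ge2$ there is a simple $d$-regular graph $G_H$, partitioned into sets $V_X$ indexed by the classes, with the following properties for some $d'=d-O(1)$.*

1. *$|V_X|=w_Xd'$, except that $|V_C|=w_Cd'+O(1)$ in each terminal.*
2. *In each terminal, $V_C$ is a twin clique with closed neighborhood $V_C\cup V_U$.*
3. *The adjacency matrix is $R+E$, where $R$ has constant entry $\rho_{XY}$ on $V_X\times V_Y$ and $\|E\|_2=O(\sqrt d)$. The matrix $E$ vanishes between distinct nonadjacent classes.*

*Proof.* By Lemma 4, choose an integer $Q$, independent of $H$, such that $Qw_X/\Lambda^j$ is an integer whenever $X$ has index $j$. Let $d'$ be the largest multiple of $2Q$ not exceeding $d$. Give $V_X$ the even size $w_Xd'$, except that $|V_C|=d+1-|V_U|$ in each terminal. Make $V_C$ a clique and join it completely to $V_U$.

Consider any other adjacent pair $X,Y$, and let $j$ be the smaller of their indices. Divide $V_X$ and $V_Y$ into $O(1)$ blocks of even size $b=\Lambda^jd'/Q$. Between each block of $V_X$ and each block of $V_Y$, place a $(b,D)$-expander with $D=\lceil\rho_{XY}b\rceil-1$. This is possible because Lemma 4 gives $D=\Theta(d)$ and $D\le b/2$.

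All nodes of $V_X$ now have the same number of neighbors in $V_Y$. This number is strictly less than $\rho_{XY}|V_Y|=d'w_{XY}/w_X$, and differs from it by $O(1)$. In particular, a node of $V_U$ has at most $|V_U|-1$ neighbors outside $V_C$.

Hence all degrees are constant on classes and lie between $d-O(1)$ and $d$, and they equal $d$ on each $V_C$. Every other $V_X$ is an independent set of even size. Add a regular graph of degree $O(1)$ inside it to bring its degree to $d$.

Each block of $E$ between two classes has norm $O(\sqrt d)$, and each block row has $O(1)$ nonzero blocks. This proves statement 3. ∎

The next proof is the usual expander-mixing argument [17], applied class by class.

**Lemma 11** (Colorings of the realization). *Let $\varepsilon_0=\tau/8$. For all large $d$ and all $H\ge2$, every $\varepsilon_0$-internal coloring of $G_H$ that is constant on each of the three twin cliques is constant.*

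*Proof.* Let $m_X$ be the average of $\sigma$ on $V_X$, and let $h$ be the corresponding fields. For $v\in V_X$,
$$\sum_{u\sim v}\sigma_u=d\,h_X/w_X+O(1)+(E\sigma)_v .$$
The classes adjacent to $X$ contain $O(|V_X|)$ nodes. Therefore $\sum_{v\in V_X}(E\sigma)_v^2=O(d|V_X|)$.

Suppose $h_X\ge\tau w_X/2$. A node $v\in V_X$ of color $-1$ has neighbor sum at most $2\varepsilon_0d=\tau d/4$, so $|(E\sigma)_v|\ge\tau d/8$. There are $O(|V_X|/d)$ such nodes, and hence $m_X=1-O(1/d)$. The symmetric statement holds for negative fields.

Define $\tilde m_X=\operatorname{sign}h_X$ when $|h_X|\ge\tau w_X/2$, and $\tilde m_X=m_X$ otherwise. Then $\|\tilde m-m\|_\infty=O(1/d)\le\tau/2$. If the field of $\tilde m$ at $X$ is at least $\tau w_X$, then $h_X\ge\tau w_X/2$, so $\tilde m_X=1$. The same holds with signs reversed, and $\tilde m_C=\pm1$ in each terminal. Thus $\tilde m$ is a state. By Theorem 9 we may assume $\tilde m\equiv1$.

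The set $S$ of nodes colored $-1$ then occupies an $O(1/d)$ fraction of every class. Consequently,
$$(\tfrac12-\varepsilon_0)d|S|\le\mathbf 1_S^\top(R+E)\mathbf 1_S=O(\sqrt d)\,|S| .$$
For large $d$ this forces $S=\varnothing$. ∎

**Theorem 12** (Localization of nearly internal partitions). *There are absolute constants $\varepsilon>0$ and $d_0$ with the following property. For every $d\ge d_0$ and every $n\ge n_0(d)$ with $dn$ even, some simple $d$-regular graph on $n$ nodes has three twin cliques such that:*

1. *their closed neighborhoods are disjoint, and their total size is at most $d/2$;*
2. *every nonconstant $\varepsilon$-internal coloring takes both colors on one of them.*

*Proof.* The twin cliques of $G_H$ have total size $(1/4+2\eta_0)d+O(1)\le d/2$. By Lemma 11, it remains only to adjust the order of the graph.

We have $|G_H|=\Theta(\Lambda^Hd)$. Take the largest $H$ with $|G_H|\le n$, and put $n'=n-|G_H|$. Fix one $(b,D)$-expander between the classes $P$ and $B$ of $\mathsf L_H$. It has $b=\Theta(n)$ and $D=\Theta(d)$.

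Let $\varepsilon\in(0,\varepsilon_0/2]$ be a small constant, and put $p=\lceil(1/2-\varepsilon)d\rceil-1$. Arrange $n'$ new nodes in a line, and join two of them when their positions differ by at most $p$. The total degree $T$ still missing at the new nodes is even, because $dn'$ is even. It satisfies $T\le(2\varepsilon d+2)n'+d^2$. Taking $\varepsilon$ small, and then $d$ and $n$ large, ensures
$$\lceil T/(2b)\rceil\le\min\{D,\varepsilon_0d/2\},\qquad 2b\ge d .$$

Decompose the chosen bipartite expander into perfect matchings. Delete $T/2$ of its edges, taking whole matchings and then part of one more. Order its $2b$ nodes with those covered by the partial matching first. Going through this order cyclically, give each new node as many consecutive nodes as it lacks neighbors. The result is simple and $d$-regular, and each old node has exchanged at most $\varepsilon_0d/2$ edges.

Take an $\varepsilon$-internal coloring that is constant on each twin clique. Its restriction to $G_H$ is $\varepsilon_0$-internal, and hence constant. If a new node had the opposite color, the first such node would have at most $p<(1/2-\varepsilon)d$ neighbors of its own color. Thus the coloring is constant. ∎

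### 3.6. The exact number of WA individuals

**Theorem 13** (Exact minimum). *There are absolute constants $c>0$ and $d_0$ such that, for every $d\ge d_0$, every $0\le s\le cd$, and every $n\ge n_0(d)$ with $dn$ even,*
$$\mathrm{wa}(n,d,s)=\max\Big\{0,\ d-2\Big\lceil\frac{d-s}2\Big\rceil\Big\}.$$

*Proof.* The lower bound is Lemma 2. For the upper bound, take $\varepsilon$, a graph $G^\circ$ and twin cliques $C_1,C_2,C_3$ from Theorem 12. Put $c=\varepsilon/5$.

*Placing the WA individuals.* Since $n$ is large, we can choose a set $W$ of $\Delta$ pairwise nonadjacent nodes at distance at least four from the cliques. For each $v\in W$ and $i\in\{1,2,3\}$, choose:

- a node $u_{v,i}\notin C_i$ adjacent to $C_i$, with all these nodes distinct;
- a set $N_{v,i}$ of $|C_i|$ neighbors of $v$, with the three sets disjoint for each $v$.

Both choices are possible because the cliques have total size at most $d/2$. Delete the edges from $u_{v,i}$ to $C_i$ and from $v$ to $N_{v,i}$. Insert the edges from $v$ to $C_i$ and from $u_{v,i}$ to $N_{v,i}$.

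By the distance condition, the resulting graph $G$ is simple and $d$-regular. Each $C_i$ remains a twin clique and is now completely joined to $W$. Let $X$ consist of $W$ and the nodes $u_{v,i}$. Then $|X|=4\Delta$ and $G-X=G^\circ-X$.

Suppose that $S_+$ and $S_-$ are disjoint type-dependent cohesive sets for $(G,W)$.

*No twin clique meets both sets.* Suppose $C_i$ does. Every member of $W$ then has neighbors in both sets, so it belongs to neither. The common closed neighborhood of $C_i$ contains $W$ and at least $\kappa+1$ members of each set. Its size is therefore at least $\Delta+2\kappa+2\ge d+2$, which is impossible.

*Extension to a coloring of $G^\circ$.* Put $\theta=(1/2-\varepsilon)d$. Every member of $S_\pm$ has at least
$$\kappa-4\Delta\ge d/2-9s/2\ge\theta$$
neighbors in $S_\pm\setminus X$. Hence the sets $S_\pm\setminus X$ are nonempty and induce minimum degree at least $\theta$ in $G^\circ$. Add to each of them every clique $C_i$ that it meets. The resulting sets $S'_\pm$ are disjoint. They still have minimum degree at least $\theta$, because twins share their closed neighborhood.

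We now use the standard extension of cohesive sets to a partition [9, 14], keeping the cliques intact. While some node outside $S'_+\cup S'_-$ has at least $\theta$ neighbors in $S'_+$, add it to $S'_+$. If it lies in some $C_i$, add the whole clique. When this process stops, color $S'_+$ with $1$ and all other nodes with $-1$.

Every node outside $S'_+\cup S'_-$ has more than $d/2$ neighbors of color $-1$. The coloring of $G^\circ$ is therefore $\varepsilon$-internal, nonconstant, and constant on each $C_i$. This contradicts Theorem 12. By Theorem 1, $W$ guarantees consensus. ∎

**Corollary 14** (One WA individual). *Let $d$ be odd and sufficiently large, and let every individual weight itself and its $d$ neighbors equally. On every $d$-regular graph, the all-WM dynamics converges to dissensus from a nonempty open set of initial conditions. For every even $n\ge n_0(d)$, there is a $d$-regular graph on $n$ nodes on which converting one individual to WA guarantees consensus from every initial condition.*

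*Proof.* Here $s=1$ and $\Delta=1$. Apply Theorem 1, Lemma 2 and Theorem 13. ∎

**Remark 15** (Relation to internal partitions). For $s=0$ we have $\Delta=0$. The graphs of Theorem 13 then have no internal partition, so the conjecture in [8, 9] fails for large $d$. The absence of internal partitions would not by itself give Corollary 14, nor any upper bound for $s\ge2$. These require two further features of Theorem 12. It tolerates a deficit of $\varepsilon d$ at every node, and it confines the obstruction to a set small enough to lie in one individual's neighborhood.

## 4. Conclusion

On well-chosen regular networks of large degree and small self-weight, the number of WA individuals needed for consensus does not grow with the population. It equals the lower bound supplied by Stiebitz's theorem, and it can be one. When the degree is large and each individual keeps a fixed fraction above one quarter of its total weight for itself, a positive proportion is necessary on every regular network.

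The networks are specially designed, the constant $d_0$ is very large, and $c$ is very small. We have not located the transition from a bounded to a linear number of WA individuals between $s=cd$ and $s=d/3$. The smallest degree for which Corollary 14 holds also remains open.
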